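\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{corollary}{Corollary}
\newenvironment{remark}{\par\smallskip\noindent{\sc Remark:} }{\par\smallskip}
\newenvironment{proof}{\par\smallskip\noindent{\bfseries Proof:} }{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\ep}{\epsilon}

\title{Consistency of the Frozen Phantom Gradient Estimator\\
for Markov Decision Processes: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Krishnamurthy and V\'azquez Abad that frozen phantoms consistently estimate the policy gradient of an average cost, finite state Markov decision process. The idea is to play each phantom action with a small probability $\ep$. If regeneration cycles are measured from the state-action pair that the phantom waits for, this change of policy merely ends a cycle early. Differentiating the renewal-reward formula at $\ep=0$ then produces the limit of the estimator. The proof gives almost sure convergence from every initial state and allows periodic chains. It uses no Poisson equation, policy gradient formula, mixing bound or ergodic theorem for stationary sequences.
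\end{abstract}

\section{Introduction}

This paper concerns the estimation of policy gradients from one trajectory of a Markov decision process (MDP) whose transition probabilities are unknown.

\paragraph{Average Cost MDP.}
The state $X_n$ takes values in a finite set $S$. In state $i$ the available actions are $\{0,\ldots,d(i)\}$. Action $a$ costs $c(i,a)$ and leads to state $j$ with probability $A_{ij}(a)$. A randomized policy $\theta$ selects $u_n=a$ in state $i$ with probability $\theta_{ia}$. We assume that the MDP is {\em unichain}: each deterministic stationary policy has exactly one recurrent class. The function $c$ is real valued and otherwise arbitrary, so all results apply equally to the constraint functions of a constrained MDP.

\paragraph{Objectives.}
Krishnamurthy and V\'azquez Abad \cite{KV} base their learning algorithms on the following estimator. At certain visits to a state $i$ an alternative action, the {\em phantom}, is recorded but not played. The phantom stays {\em frozen} until the system itself plays that action in state $i$, and the centered cost observed in the meantime is its contribution to the gradient. Their central result \cite[Theorem 3]{KV} states that this estimator is consistent. Our objective is to prove it as directly as possible.

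\paragraph{Summary of Main Results.}
Theorem~\ref{thm:main} below is \cite[Theorem 3]{KV}, with consistency in the almost sure sense. Its proof rests on one identity. Consider the phantoms that propose action $b$ in place of action $a$ in state $i$. Start the process $Z_n=(X_n,u_n)$ at $(i,b)$, let $\tau$ be its return time, and let $L_n$ be the number of these phantoms alive at time $n$. If each of them is played with probability $\ep$, the resulting average cost $C_\ep$ satisfies
\[
\E\sum_{n<\tau}(1-\ep)^{L_n}\bigl[c(Z_n)-C_\ep\bigr]=0 .
\]
The derivative of this identity at $\ep=0$ says that the long run contribution of these phantoms equals $dC_\ep/d\ep$. The chain rule finishes the proof.

Sec.~\ref{sec:form} fixes notation and compares this argument with earlier ones. Sec.~\ref{sec:main} contains the theorem and its proof. Sec.~\ref{sec:cons} derives the consequences for finite horizons and short batches.

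\section{Problem Formulation and Discussion}\label{sec:form}

\subsection{Policies in Spherical Coordinates}

As in \cite{KV}, the policy is described by angles $\alpha_{ip}\in(0,\pi/2)$, $1\le p\le d(i)$. With $s_{ip}=\prod_{m=1}^{p}\sin^2\alpha_{im}$ and $s_{i0}=1$,
\[
\theta_{ia}=s_{ia}\cos^2\alpha_{i,a+1}\quad (a<d(i)),\qquad \theta_{i,d(i)}=s_{i,d(i)} .
\]
Fix $(i,p)$. The numbers $q_b=\theta_{ib}/s_{ip}$, $p\le b\le d(i)$, sum to one and do not depend on $\alpha_{ip}$. The only entries of $\theta$ that depend on $\alpha_{ip}$ are $\theta_{i,p-1}=s_{i,p-1}\cos^2\alpha_{ip}$ and $\theta_{ib}=q_b\,s_{i,p-1}\sin^2\alpha_{ip}$ for $b\ge p$. Writing $e_{ia}$ for the unit vectors, we get
\begin{equation}\label{eq:dtheta}
\frac{\partial\theta}{\partial\alpha_{ip}}
=2s_{i,p-1}\sin\alpha_{ip}\cos\alpha_{ip}\sum_{b\ge p}q_b\,(e_{ib}-e_{i,p-1}).
\end{equation}

\subsection{Average Cost and Regeneration Cycles}\label{sec:cycles}

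Let $\theta$ be any policy with positive entries. A set of states that is closed under $\theta$ is closed under every deterministic policy. Hence $\{X_n\}$ has a single recurrent class $R$, which is the same for all such $\theta$. The chain $Z_n=(X_n,u_n)$ has transition matrix $P_{(i,a),(j,b)}=A_{ij}(a)\theta_{jb}$, a single recurrent class $\{(i,a):i\in R\}$, and a unique invariant distribution $\pi$, written as a row vector. The average cost is $C(\theta)=\pi c$.

The function $C$ is smooth, because $\pi=\one'M^{-1}$ with $M=I-P+\one\one'$. (If $Mx=0$, multiplying by $\pi$ gives $\one'x=0$. Then $Px=x$, so $x$ is constant and hence zero.) We write $D_vC$ for the derivative at $\theta$ in the direction $v$. It is linear in $v$.

We use one limit theorem, the textbook renewal-reward theorem \cite[Chapter VI]{Asm03}. Let each $Z_k$ carry a {\em mark}, drawn with fresh randomness from a law that depends only on $Z_k$. Fix a recurrent pair $z$, put $\tau=\min\{n>0:Z_n=z\}$, and let $\E_z$ denote expectation given $Z_0=z$. Since the chain is finite, $\tau$ has geometric tails, uniformly in the initial state. Sums over $n<\tau$ start at $n=0$.

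\begin{result}[Renewal-reward]\label{res:rr}
Let $Y_k$ be a fixed real function of the marked path from time $k$ up to, but excluding, the first visit to $z$ after $k$. If $\E_z\sum_{k<\tau}|Y_k|<\infty$, then for every initial distribution
\[
\frac1N\sum_{k=1}^N Y_k\longrightarrow\frac{\E_z\sum_{k<\tau}Y_k}{\E_z\tau}\qquad\text{a.s.}
\]
\end{result}

This is the strong law for i.i.d.\ variables. The visits to $z$ cut the marked path into i.i.d.\ cycles, and for $Y_k\ge0$ the sum is squeezed between its values at the two ends of the current cycle. The general case follows by taking positive and negative parts. The choice $Y_k=c(Z_k)$, with expectations taken under a stationary start, gives the cycle formula
\begin{equation}\label{eq:cycle}
\E_z\sum_{n<\tau}\bigl[c(Z_n)-C(\theta)\bigr]=0 .
\end{equation}

\subsection{Discussion of Earlier Approaches}\label{sec:lit}

The proof in \cite{KV} first derives a weak derivative formula for the finite horizon cost \cite[Theorem 2]{KV}. It then uses geometric ergodicity to interchange limits, realizes each phantom as a time shift of the observed path, bounds the boundary terms, and averages out the part of each phantom that lies beyond the horizon. The chain is taken to be irreducible and aperiodic, and the limits computed are limits of expectations.

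The shortest alternative we know combines four standard steps from the theory of potentials:
\begin{enumerate}
\item solve the Poisson equation $h-Ph=c-C$;
\item prove the gradient formula $\nabla C=\pi(\nabla P)h$ \cite{CC97,SMSM}, on which recent estimators also rest \cite{WR26};
\item identify $h(y)-h(z)$ with the expected centered cost of a passage from $y$ to $z$ \cite{CC97};
\item average the overlapping passages by the ergodic theorem for stationary sequences, and remove the stationary start (see \cite{CW98,BB01} for related single path estimators).
\end{enumerate}
Below, the first three steps are replaced by one differentiation of \eqref{eq:cycle}, and the fourth by Result~\ref{res:rr}.

The ingredients of our argument are classical. Differentiating the cycle formula is the basis of regenerative likelihood ratio estimation \cite{Gly90,GG92}; see also \cite[Eqs.~(2.7) and (5.1)]{MG25}. Our weight $(1-\ep)^{L_n}$ can be viewed as such a likelihood ratio. Acting on phantoms with a small probability is the idea of the rare perturbation analysis of Br\'emaud and V\'azquez-Abad \cite{BV92}. Building perturbed paths from pieces of the nominal path is discussed in \cite{HC91,Cao04}. What we add is the choice of cycles: we treat one pair of actions at a time and regenerate at the phantom's own target. Then every phantom dies at the end of its cycle, and the perturbed cycle is an initial segment of the nominal one. No path has to be followed after a perturbation.

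\section{Gradient Estimation with Frozen Phantoms}\label{sec:main}

Fix $(i,p)$ and write $d=d(i)$. The weights $K(k)$ and phantom actions $\tilde u(k)$ of \cite{KV} are as follows.
\begin{itemize}
\item For $p<d$, let $K(k)=-\tan\alpha_{ip}\,\ind{Z_k=(i,p-1)}$. The $\tilde u(k)$ are i.i.d.\ with law $(q_b)_{b\ge p}$ and independent of the MDP.\footnote{This is the law of the variable $Y_p$ defined recursively in \cite[Sec.~4.1]{KV}. In the closed form displayed there, the product in the denominator should run up to $p$.}
\item For $p=d$, let $K(k)=-\sin\alpha_{id}\cos\alpha_{id}\,[\ind{Z_k=(i,d-1)}-\ind{Z_k=(i,d)}]$. When $u_k\in\{d-1,d\}$, the action $\tilde u(k)$ is the other element of this set.
\end{itemize}
A phantom is born at each time $k$ with $K(k)\neq0$, and other times contribute nothing to the sums below. Its lifetime is
\[
\nu(k)=\min\{n>0: Z_{k+n}=(i,\tilde u(k))\}.
\]

\begin{theorem}\label{thm:main}
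Let all angles lie in $(0,\pi/2)$, let $i\in R$ and $1\le p\le d(i)$, and let $\hat\Gamma_N$ be any sequence of random variables converging a.s.\ to $C$. Then, for every initial distribution, the estimator
\begin{equation}\label{eq:G}
\hat G_N=\frac2N\sum_{k=1}^N K(k)\Bigl(c(i,u_k)-c(i,\tilde u(k))
+\sum_{n=k+1}^{k+\nu(k)}c(Z_n)-\nu(k)\hat\Gamma_N\Bigr)
\end{equation}
converges a.s.\ to $\partial C/\partial\alpha_{ip}$ as $N\to\infty$.
\end{theorem}

\begin{remark}
In the irreducible case treated in \cite{KV}, $R=S$. For a transient $i$ the lifetime $\nu(k)$ may be infinite, and then \eqref{eq:G} is undefined. The conclusion still holds if each infinite $\nu(k)$ is replaced by $N-k$. Indeed, only finitely many phantoms are born, and each bracket is $o(N)$ because the sample mean of $c$ and $\hat\Gamma_N$ both tend to $C$. So $\hat G_N\to0$, while $C$ does not depend on the policy outside $R$.
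\end{remark}

\begin{proof}
Fix a pair $(a,b)$ of a played action and a phantom action. Thus $a=p-1$ and $b\ge p$ if $p<d$, and $\{a,b\}=\{d-1,d\}$ if $p=d$. Let $\chi_k=\ind{Z_k=(i,a),\,\tilde u(k)=b}$, and let $r$ be the probability that $\tilde u(k)=b$ given $Z_k=(i,a)$. So $r=q_b$ if $p<d$, and $r=1$ if $p=d$. Define
\[
H_N(a,b)=\frac1N\sum_{k=1}^N\chi_k\sum_{n=k}^{k+\nu(k)-1}\bigl[\hat\Gamma_N-c(Z_n)\bigr],
\qquad v_{ab}=r\,\theta_{ia}(e_{ib}-e_{ia}).
\]
Steps 1 and 2 show that $H_N(a,b)\to D_{v_{ab}}C$ a.s. In both we use the cycles of $z=(i,b)$ and put $L_n=\chi_0+\cdots+\chi_n$.

\medskip\noindent{\em Step 1: Count the living phantoms.}
For $f=1$ or $f=c$, let $Y_k=\chi_k\sum_{n=k}^{k+\nu(k)-1}f(Z_n)$. When $\chi_k=1$, the time $k+\nu(k)$ is the next visit to $z$. Therefore
\[
\sum_{k<\tau}Y_k=\sum_{k\le n<\tau}\chi_kf(Z_n)=\sum_{n<\tau}L_nf(Z_n),
\qquad \sum_{k<\tau}|Y_k|\le\tau^2\max|f| .
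\]
Apply Result~\ref{res:rr} to both choices of $f$. Since $\hat\Gamma_N\to C$,
\begin{equation}\label{eq:limit}
H_N(a,b)\longrightarrow\frac{\E_z\sum_{n<\tau}L_n\,[C-c(Z_n)]}{\E_z\tau}\qquad\text{a.s.}
\end{equation}

\noindent{\em Step 2: Play each phantom with probability $\ep$.}
Let $0\le\ep\le1/2$. Whenever $\chi_k=1$, toss an independent coin, and with probability $\ep$ play $b$ instead of $a$. This rule is the policy $\theta+\ep v_{ab}$, which has positive entries.

Start at $z$. The modified process agrees with the nominal one before the time $\sigma\ge1$ of the first replacement, and at time $\sigma$ it is at $(i,b)=z$. Its first cycle is therefore $(Z_n:n<\min(\tau,\sigma))$. Given the nominal marked path, the event $\sigma>n$ has probability $(1-\ep)^{L_n}$. So the cycle formula \eqref{eq:cycle} for the modified policy reads
\begin{equation}\label{eq:key}
\E_z\sum_{n<\tau}(1-\ep)^{L_n}\bigl[c(Z_n)-C(\theta+\ep v_{ab})\bigr]=0 ,
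\end{equation}
where the expectation refers to the nominal process. Since $L_n\le\tau$ and $C$ is smooth, the $\ep$-derivative of the sum is bounded by a constant times $\tau^2$. We may thus take the right derivative at $\ep=0$ under the expectation:
\[
\E_z\sum_{n<\tau}L_n\,[C-c(Z_n)]=\E_z\tau\cdot D_{v_{ab}}C .
\]
Hence the limit in \eqref{eq:limit} is $D_{v_{ab}}C$.

\medskip\noindent{\em Step 3: Sum over the pairs.}
If $K(k)\ne0$, then $Z_k=(i,u_k)$ and $Z_{k+\nu(k)}=(i,\tilde u(k))$. The bracket in \eqref{eq:G} is then $\sum_{n=k}^{k+\nu(k)-1}[c(Z_n)-\hat\Gamma_N]$, and so
\[
\hat G_N=
\begin{cases}
2\tan\alpha_{ip}\sum_{b\ge p}H_N(p-1,b), & p<d,\\[3pt]
2\sin\alpha_{id}\cos\alpha_{id}\,[H_N(d-1,d)-H_N(d,d-1)], & p=d .
\end{cases}
\]
By linearity, $\hat G_N\to D_vC$ a.s., where $v$ is the same combination of the vectors $v_{ab}$. For $p<d$ we have $\theta_{i,p-1}\tan\alpha_{ip}=s_{i,p-1}\sin\alpha_{ip}\cos\alpha_{ip}$. For $p=d$ we have $\theta_{i,d-1}+\theta_{id}=s_{i,d-1}$. In either case $v$ is the right side of \eqref{eq:dtheta}, so $D_vC=\partial C/\partial\alpha_{ip}$.
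\end{proof}

\section{Finite Horizons and Short Batches}\label{sec:cons}

This section relates Theorem~\ref{thm:main} to the other forms in which consistency appears in \cite{KV}. We keep the hypotheses of the theorem and write $\partial=\partial/\partial\alpha_{ip}$.

\subsection{Finite Horizon Gradient and Convergence in Mean}

The statement in \cite{KV} names as its target the gradient of the finite horizon cost $C_N=\frac1N\E\sum_{n=1}^Nc(Z_n)$, where the law of $X_0$ does not depend on $\alpha$. The proof there works with expectations. Both versions follow from Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:mean}
We have $\hat G_N-\partial C_N\to0$ a.s. If the $\hat\Gamma_N$ are bounded by a constant, as the sample means are, then also $\E|\hat G_N-\partial C|\to0$.
\end{corollary}

\begin{proof}
For the first claim we check that $\partial C_N\to\partial C$. Let $\mu_n$ be the law of $Z_n$. Summing $(\mu_n-\pi)M=\mu_n-\mu_{n+1}$ over $n$ gives
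\[
C_N-C=\tfrac1N(\mu_1-\mu_{N+1})M^{-1}c .
\]
Differentiating the probability of each path gives $\partial\mu_n(y)=\E[\ind{Z_n=y}\sum_{k=0}^n\partial\log\theta_{X_ku_k}]$. The terms $\partial\log\theta_{X_ku_k}$ are bounded and have mean zero given $X_k$ and the past, so they are orthogonal. By Cauchy--Schwarz, $\partial\mu_n=O(\sqrt n)$. Hence $\partial C_N-\partial C=O(N^{-1/2})$.

For the second claim, $|\hat G_N|$ is at most a constant times $\frac1N\sum_{k=1}^N|K(k)|\nu(k)$. The lifetimes have uniformly geometric tails, so $\hat G_N$ is bounded in $L^2$ and therefore uniformly integrable.
\end{proof}

\subsection{Fast Frozen Phantoms}

The fast estimator of \cite[Sec.~5.3]{KV} books each term of \eqref{eq:G} at the time when it is observed. Consider the stationary marked process, indexed by all integers. When $C$ is used for centering, phantom $k$ books at time $j$ the amount
\begin{align*}
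w(k,j)=2K(k)\Bigl(&\ind{j=k}\,[c(i,u_k)-c(i,\tilde u(k))]\\
&+\ind{k<j\le k+\nu(k)}\,c(Z_j)-\ind{j=k+\nu(k)}\,\nu(k)\,C\Bigr).
\end{align*}
Let $B$ be a batch of $m$ consecutive times and let $\hat\Gamma_B$ be a function of the trajectory in $B$. Centering with $\hat\Gamma_B$ in place of $C$ gives the fast estimator
\[
\hat G^{\rm fast}_B=\frac1m\sum_{j\in B}\sum_{k\le j}w(k,j)-(\hat\Gamma_B-C)V_B,
\qquad V_B=\frac2m\sum_{k:\,k+\nu(k)\in B}K(k)\nu(k).
\]

\begin{corollary}\label{cor:fast}
If $\E\hat\Gamma_B=C$, then for every batch size $m$,
\[
\E\hat G^{\rm fast}_B-\partial C=-\mathrm{Cov}(V_B,\hat\Gamma_B).
\]
\end{corollary}

\begin{remark}
This is the bias formula of \cite[Theorem 4]{KV} with two adjustments. The random range of summation and the weights belong inside the covariance, and the sign is negative.
\end{remark}

\begin{proof}
Put $g=\E\sum_{l\ge0}w(0,l)$. The sum is absolutely integrable because $\E|K(0)|\nu(0)<\infty$. With $\hat\Gamma_N=C$, stationarity gives $\E\hat G_N=g$ for all $N$, so $g=\partial C$ by Corollary~\ref{cor:mean}. Stationarity also gives $\E\sum_{k\le j}w(k,j)=\sum_{k\le j}\E\,w(0,j-k)=g$ for each $j$, and in the same way $\E|V_B|\le2\E|K(0)|\nu(0)$. Since $\hat\Gamma_B$ takes finitely many values, we may take expectations in the definition of $\hat G^{\rm fast}_B$, and the formula follows.
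\end{proof}

\section{Conclusions and Extensions}

We have derived the consistency of frozen phantoms from two uses of the renewal-reward theorem, one for the estimator and one for the policy that occasionally plays the phantom action. Spherical coordinates enter only in Step 3. For any smooth parameterization with positive action probabilities, each partial derivative of $\theta$ is a linear combination of vectors $e_{ib}-e_{ia}$, and Steps 1 and 2 supply a strongly consistent estimator for each term. All our results concern a fixed policy. The weak convergence of the constant step size algorithms in \cite[Sec.~6]{KV} is a separate question, which we have not revisited.

\end{document}
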